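\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathcal E}
\newcommand{\T}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\bbA}{\mathbb A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bV}{\mathbf V}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bq}{\mathbf q}
\newcommand{\id}{\mathsf{id}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\sy}{\mathsf s}
\newcommand{\sk}{\mathsf a}
\newcommand{\iii}{i\in I}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

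\begin{document}

\title[Uniqueness Beyond Linear Demand Schedules]{Uniqueness of Regular Ex Post Equilibrium Beyond Linear Demand Schedules, Under Heterogeneous Beliefs and Restricted Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a thin market for several securities, where traders with linear-quadratic preferences differ in risk tolerance, in covariance beliefs and in the securities they may trade. When each security has at least three traders, Anthropelos and Kardaras proved that there is exactly one equilibrium in linear demand schedules with symmetric positive definite slopes. We show that linearity and symmetry need not be assumed. With private valuations of unrestricted range, their equilibrium is the only ex post equilibrium in twice continuously differentiable strategies with finite price impact. For strategies that are merely continuous and downward-sloping, its outcome is the only ex post equilibrium outcome on any open set of valuations and supplies, however small. In both statements, schedules are single-valued and clear the market at a unique price. We also prove that the updating algorithm for the slopes converges geometrically. The rate depends only on the condition number $\kappa$ of the traders' risk matrices, and the resulting time scale $\sqrt{\kappa}$ is sharp.
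\end{abstract}

\maketitle

\section*{Introduction}

\subsection*{Discussion}

A thin market is commonly modelled as a uniform-price double auction, in which a few large traders submit demand schedules and take their own price impact into account. Anthropelos and Kardaras~\cite{AK} analyse this auction when traders disagree on the covariances of the securities and have access to different subsets of them. Their main theorem states that, if every security has at least three traders, equilibrium exists, is unique, and is the limit of a natural updating procedure.

Uniqueness there refers to a finite-dimensional family of strategies. Price impact is postulated to be linear, and its matrix is postulated to be symmetric and positive definite. The auction itself imposes none of this. The distinction matters, since games in demand schedules can have a continuum of nonlinear equilibria~\cite{Wil,KM}. A comparison of prices or welfare across participation rules is therefore open to the objection that it compares particular selections. \emph{Our first goal is to prove uniqueness with no restriction on the functional form of the schedules.}

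The convergence statement in~\cite{AK} is qualitative. \emph{Our second goal is to determine how fast the procedure converges}, and whether it slows down as traders and securities are added.

\subsection*{Contributions}

We keep the preferences and the arbitrary participation structure of~\cite{AK}. Each trader has a private valuation vector, which combines expected payoffs and hedging needs, and a commonly known risk matrix. A schedule is a function of the prices of the securities that the trader can access. In an \emph{ex post} equilibrium the market clears at a unique price, and no trader would prefer another point of the residual supply, or staying out, after learning the state. The equilibrium of~\cite{AK} has this property.

Theorem~\ref{thm:main} shows that there is no other, in two settings.
\begin{enumerate}
\item[(a)] There is no outside supply, as in~\cite{AK}, and valuations are unrestricted. The linear equilibrium is then unique among twice continuously differentiable strategies with finite price impact. Schedules are not even assumed to be downward-sloping.
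\item[(b)] Valuations and outside supply range over an arbitrary nonempty open set. The linear equilibrium outcome is then unique among continuous downward-sloping strategies. These may have kinks and flat parts, and the uncertainty may be arbitrarily small.
\end{enumerate}
In both settings, equilibrium exists if and only if each security has at least three traders.

Theorem~\ref{thm:rate} concerns the algorithm. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue among all the traders' risk matrices. From any initial slopes with positive definite symmetric part, a squared relative error is reduced in $n$ steps to at most $2(1-1/\sqrt{12\kappa})^n$ times its initial value. The bound is the same for all numbers of traders and securities, and for all participation structures with at least three traders per security. Proposition~\ref{prop:sharp} shows that the order $\sqrt\kappa$ cannot be improved.

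\subsection*{Connections with existing literature}

The linear model goes back to Kyle~\cite{Kyl}. Within the linear class, uniqueness was shown by Rostek and Weretka~\cite{RW} for symmetric traders, and local uniqueness by Malamud and Rostek~\cite{MR} for decentralised markets. Global uniqueness in the present model is due to~\cite{AK}. Recently, Bizzarri~\cite{Biz} obtained uniqueness of the linear equilibrium in production networks with perfectly complementary inputs. We take the existence of the linear equilibrium from~\cite{AK}, together with the idea of comparing it with a multiple of the traders' projections.

Among nonlinear schedules, Klemperer and Meyer~\cite{KM} obtain uniqueness for one good and symmetric firms with quadratic costs, facing a linear elastic demand with unbounded shocks. The use of a supply shock to discipline schedules, as in setting (b), comes from that work. The closest results to ours are those of Du and Zhu~\cite{DZ12,DZ17}, who showed that the ex post requirement can force linearity. For one asset,~\cite{DZ17} excludes nonlinear ex post equilibria when there are at least four symmetric traders, or three symmetric traders with private values. They also allow interdependent values, which we do not. We borrow their idea of varying the other traders' types while holding the price and one trader's allocation fixed.

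With one asset, this variation leaves the trader's price impact unchanged, which gives an additive functional equation for the slopes. With several assets, it only leaves unchanged the product of the transposed price impact matrix with one vector. Moreover, slopes need not be symmetric, and under restricted participation a trader sees only a block of the inverse of their sum. Our proof handles these points through a uniqueness argument for a singular first-order equation, and a contraction estimate for non-symmetric slopes. The same estimate gives the rate of convergence.

\subsection*{Structure of the paper}

The model and the two theorems are in Section~\ref{sec:main}. Section~\ref{sec:sharp} contains examples that delimit them, and Section~\ref{sec:concl} concludes. The theorems are proved in Appendix~\ref{app}.

\section{Equilibrium in General Demand Schedules with Restricted Participation}\label{sec:main}

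\subsection{Traders, securities and notation}

Let $I$ and $K$ be the finite sets of traders and securities. Trader $i$ may trade the nonempty set $K_i\subseteq K$, and we assume that $I_k:=\{\iii \mid k\in K_i\}$ is nonempty for every $k\in K$. Let $\X:=\Real^K$, with standard basis $(e_k)$. Let $\X_i$ be the span of $(e_k;\,k\in K_i)$, and $\pi_i$ the projection on $\X_i$. For a price vector $p\in\X$, we write $p_i:=\pi_ip$.

An operator on $\X_i$ is extended by zero to $\X$, and its inverse is always taken on $\X_i$. Bold letters denote collections indexed by $I$, and $X_{-i}:=\sum_{j\ne i}X_j$. The positive semidefinite order $\preceq$ and transposition act on collections componentwise. The operator norm is denoted by $\|\cdot\|$.

Write $A^\sy:=(A+A^\top)/2$ and $A^\sk:=(A-A^\top)/2$. We call $A$ \textbf{accretive} on a subspace if $A^\sy$ is positive definite there. An accretive operator is invertible, and its inverse and transpose are accretive. Let $\bbA$ be the set of collections $\bX$ in which each $X_i$ is an accretive operator on $\X_i$. If $|I_k|\ge2$ for all $k$ and $\bX\in\bbA$, then every $X_{-i}$ is accretive on $\X$.

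\subsection{Preferences and demand}

The gain of trader $i$ from buying $q\in\X_i$ at prices $p\in\X$ is
\[
u_i(p,q):=\inner{g_i-p}{q}-\tfrac12\inner{q}{\Gamma_iq},\qquad \Gamma_i:=B_i^{-1}.
\]
Here $B_i$ is symmetric and positive definite on $\X_i$, and is commonly known. In the CARA-normal setting, the risk matrix $\Gamma_i$ is the trader's subjective covariance matrix divided by risk tolerance. The \emph{valuation} $g_i\in\X_i$ is private. Set $\Theta:=\prod_{\iii}\X_i$. A \emph{state} is a pair $(g,z)\in\Theta\times\X$, where $z$ is an outside supply. The model of~\cite{AK} has $z=0$.

A \textbf{strategy} of trader $i$ is a map $D_i:\X_i\times\X_i\to\X_i$. The vector $D_i(p_i,g_i)$ is the demand at prices $p_i$ when the valuation is $g_i$. The strategy is \textbf{downward-sloping} if
\[
\inner{D_i(x,g_i)-D_i(x',g_i)}{x-x'}\le0,\qquad x,x',g_i\in\X_i.
\]
We write $D(p,g):=\sum_{j}D_j(p_j,g_j)$ and $D_{-i}(p,g):=\sum_{j\ne i}D_j(p_j,g_j)$.

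\begin{defn}\label{def:eq}
The strategies $(D_i;\,\iii)$ form an \textbf{ex post equilibrium} on a set of states $\Omega$ if the following hold for every $(g,z)\in\Omega$.
\begin{enumerate}
\item There is exactly one $p\in\X$ with $D(p,g)=z$.
\item For each $\iii$, the allocation $q_i:=D_i(p_i,g_i)$ satisfies $u_i(p,q_i)\ge0$, and $u_i(p,q_i)\ge u_i(p',q')$ for all $(p',q')\in\X\times\X_i$ with $q'+D_{-i}(p',g)=z$.
\end{enumerate}
\end{defn}

\subsection{Linear price impact}

When $|I_k|\ge2$ for all $k$, define $F:\bbA\to\bbA$ by
\[
F_i(\bX):=\left(\Gamma_i+\pi_iX_{-i}^{-1}\pi_i\right)^{-1},\qquad\iii.
\]
The result that we set out to improve is the following.

\begin{thm}[Anthropelos and Kardaras~\cite{AK}]\label{thm:AK}
Let $|I_k|\ge3$ for all $k\in K$. Among the collections of symmetric matrices in $\bbA$, the map $F$ has exactly one fixed point $\bX^*$, and its iterates converge to $\bX^*$ from every such collection.
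\end{thm}

The associated price impacts are $\Lambda_i^*:=(X^*_{-i})^{-1}$, and the associated strategies are
\[
D_i^*(p_i,g_i):=X_i^*(g_i-p_i).
\]
In state $(g,z)$, these strategies lead to the outcome
\begin{equation}\label{eq:outcome}
p=\Big(\sum_{j\in I}X_j^*\Big)^{-1}\Big(\sum_{j\in I}X_j^*g_j-z\Big),\qquad q_i=X_i^*(g_i-p_i).
\end{equation}

\subsection{Existence and uniqueness among general schedules}

\begin{thm}\label{thm:main}
If $|I_k|\ge3$ for all $k\in K$, then $(D_i^*;\,\iii)$ is an ex post equilibrium on $\Theta\times\X$. Conversely, for any participation structure, let $(D_i;\,\iii)$ be an ex post equilibrium on $\Omega$.
\begin{enumerate}
\item[(a)] Suppose that $\Omega=\Theta\times\{0\}$ and that each $D_i$ is twice continuously differentiable. Suppose also that price impact is finite, meaning that $\partial_pD_{-i}(p,g)$ is invertible for all $i$ whenever $D(p,g)=0$. Then $|I_k|\ge3$ for all $k$, and $D_i=D_i^*$ for all $i$.
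\item[(b)] Suppose that $\Omega$ is nonempty and open in $\Theta\times\X$, and that each $D_i$ is continuous and downward-sloping. Then $|I_k|\ge3$ for all $k$. For every $(g,z)\in\Omega$ with clearing price $p$, each $D_i$ agrees with $D_i^*$ near $(p_i,g_i)$. In particular, the outcome is~\eqref{eq:outcome} throughout $\Omega$.
\end{enumerate}
\end{thm}

The proof occupies \S\ref{app:exist}--\S\ref{app:b}. The strategies $D_i^*$ meet the regularity requirements of both parts. In either class, therefore, three traders per security are necessary and sufficient for existence.

\begin{rem}
Du and Zhu~\cite{DZ17} construct nonlinear ex post equilibria for two traders. Theorem~\ref{thm:main} shows that, in the present private-value model, no equilibrium of a market with a bilaterally traded security can meet the hypotheses of (a) or of (b).
\end{rem}

\subsection{Speed of convergence}

For $\bX\in\bbA$, define
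\[
\err(\bX):=\max_{\iii}\big\|(X_i^\sy)^{-1/2}(X_i-X_i^*)(X_i^*)^{-1/2}\big\|^2 .
\]
This controls the usual relative error $w_i:=\|(X_i^*)^{-1/2}(X_i-X_i^*)(X_i^*)^{-1/2}\|$. Indeed, $\|(X_i^*)^{-1/2}(X_i^\sy)^{1/2}\|^2\le1+w_i$ gives $w_i^2\le(1+w_i)\,\err(\bX)$, whence $w_i\le\sqrt{\err(\bX)}+\err(\bX)$.

\begin{thm}\label{thm:rate}
Let $|I_k|\ge3$ for all $k\in K$, and let $b>0$ and $\kappa\ge1$ satisfy $b\pi_i\preceq B_i\preceq\kappa b\pi_i$ for all $\iii$. For every $\bX^0\in\bbA$, symmetric or not, the sequence $\bX^n:=F(\bX^{n-1})$ satisfies
\[
\err(\bX^n)\le2\Big(1-\frac1{\sqrt{12\kappa}}\Big)^n\err(\bX^0),\qquad n\ge0.
\]
In particular, if $\bX^0=\bB$ and $\epsilon>0$, then $\err(\bX^n)\le\epsilon$ once $n\ge\sqrt{12\kappa}\,\log(8\kappa/\epsilon)$.
\end{thm}

The proof is given in \S\ref{app:rate}.

\section{Sharpness of the Rate \& Role of the Assumptions}\label{sec:sharp}

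\subsection{A nearly bilateral market}

The algorithm is slow when two traders dominate the market, which is then close to one that has no linear equilibrium.

\begin{prop}\label{prop:sharp}
Consider one security and three traders, with $\bB=(\kappa,\kappa,1)$ and $\kappa>1$. Starting from $\bX^0=\bB$, we have $\err(\bX^n)\ge(1-\kappa^{-1/2})^{4n+2}$ for all $n\ge0$.
\end{prop}

The proof is in \S\ref{app:sharp}. Together with Theorem~\ref{thm:rate}, this shows that the worst-case exponential rate is of exact order $\kappa^{-1/2}$ as $\kappa\to\infty$.

\subsection{Known valuations allow nonlinear equilibria}

Uncertainty about supply alone does not suffice in Theorem~\ref{thm:main}. The following is an instance of the classical multiplicity in~\cite{Wil,KM}. Take one security, four traders with $\Gamma_i=1$, and $\Omega=\{0\}\times\Real$. For $a\ge0$, let $\phi(y):=3y/2+ay^3$ and $D_i(p,g_i):=\phi^{-1}(g_i-p)$. These strategies are smooth and downward-sloping, with finite price impact.

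A trader who leaves $y$ units to each of the others gains $\phi(y)(z-3y)-(z-3y)^2/2$. The derivative of this expression is $(\phi'(y)+3)(z-4y)$, so the clearing allocation $y=z/4$ is optimal. Its gain is nonnegative, since $y=z/3$ is available. Thus each $a\ge0$ gives an equilibrium, with price $-\phi(z/4)$.

\subsection{Perfectly elastic orders}

Part (b) also needs schedules to be single-valued. Take one security and three traders with $\Gamma_i=1$. Let trader 1 accept any quantity at price zero, and no other price. Let traders $j=2,3$ demand $g_j+\max\{-p,0\}$. The price is zero, and traders 2 and 3 receive their optimal quantities.

Trader 1 receives $\bar q:=z-g_2-g_3$, and could instead obtain $\bar q+2\min\{p,0\}$ at any price $p$. On the open set of states where $0<3\bar q<2g_1$, the resulting gain is positive at $p=0$ and decreasing on $p\ge0$. On $p\le0$ it is concave, with left derivative $2g_1-3\bar q>0$ at zero. Hence no trader deviates, and the price is constant on an open set of states, contrary to~\eqref{eq:outcome}.

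\section{Conclusive Remarks}\label{sec:concl}

Under either set of hypotheses in Theorem~\ref{thm:main}, linear and symmetric price impact is a consequence of ex post optimality. The comparisons of prices and welfare in~\cite{AK}, including the finding that restrictions can raise welfare, therefore apply to all ex post equilibria in these classes. The number of updates needed to compute the equilibrium is bounded in terms of the spread of the traders' risk matrices, whatever the size of the market.

Our results do not cover Bayesian equilibria that fail to be ex post, or markets in which the risk matrices are themselves private. We also leave open whether the smoothness in part (a) can be weakened to continuity and monotonicity without introducing a supply shock.

\appendix
\section{Proofs}\label{app}

We prove Theorem~\ref{thm:rate} first, because the proof of Theorem~\ref{thm:main} uses it.

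\subsection{A matrix divergence}

For an accretive $X$ and a symmetric $Y$ on the same space, set
\[
\E(X,Y):=(X-Y)^\top(X^\sy)^{-1}(X-Y).
\]
Then $\err(\bX)$ is the least $t\ge0$ such that $\E(X_i,X_i^*)\preceq tX_i^*$ for all $i$. Statement (1) below is a form of the operator Schwarz inequality~\cite{LR}.

\begin{lem}\label{lem:div}
Let $|I_k|\ge2$ for all $k$. In the following, the first argument of $\E$ is accretive and the second is symmetric.
\begin{enumerate}
\item $\E(X_{-i},Y_{-i})\preceq\sum_{j\ne i}\E(X_j,Y_j)$, for operators $X_j,Y_j$ on $\X_j$.
\item $\E(\Gamma_i+\pi_iX\pi_i,\Gamma_i+\pi_iY\pi_i)\preceq\pi_i\E(X,Y)\pi_i$, for operators $X,Y$ on $\X$.
\item $\E(X,0)=((X^{-1})^\sy)^{-1}$. If $Y$ is invertible, then $\E(X^{-1},Y^{-1})=Y^{-1}\E(X,Y)Y^{-1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Completing the square gives
\[
\inner{v}{\E(X,Y)v}=\max_w\big\{2\inner{w}{(X-Y)v}-\inner{w}{Xw}\big\}.
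\]
For operators on $\X_j$ extended by zero, this remains valid with $v,w\in\X$. Statement (1) holds because the maximum of a sum is at most the sum of the maxima. For (2), take $v\in\X_i$, drop the term $-\inner{w}{\Gamma_iw}$, and enlarge the range of $w$ from $\X_i$ to $\X$. Statement (3) follows from the identities $(X^{-1})^\sy=X^{-1}X^\sy X^{-\top}$ and $X^{-1}-Y^{-1}=-X^{-1}(X-Y)Y^{-1}$.
\end{proof}

We shall also use a version of the variational formula for parallel sums~\cite{AD}. For symmetric $\bY\in\bbA$ and $v\in\X_i$,
\begin{equation}\label{eq:var}
\inner{v}{F_i(\bY)v}=\min_{y\in\X}\big\{\inner{v-y}{B_i(v-y)}+\inner{y}{Y_{-i}y}\big\}.
\end{equation}
Indeed, $y=Y_{-i}^{-1}F_i(\bY)v$ satisfies $\pi_i(v-y)=\Gamma_iF_i(\bY)v$. It therefore solves the first-order condition $B_i(v-y)=Y_{-i}y$, and it gives the stated value. In particular, $F$ is nondecreasing on symmetric collections, and $F(\bY)\preceq\bB$.

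\subsection{The linearised updating map}

In this subsection, $|I_k|\ge3$ for all $k$, and $b,\kappa$ are as in Theorem~\ref{thm:rate}. For a collection $\bH$ of operators on the spaces $\X_i$, define
\[
\T_i(\bH):=X_i^*\Lambda_i^*H_{-i}\Lambda_i^*X_i^*,\qquad\iii.
\]
The linear map $\T$ commutes with transposition. It preserves the order $\preceq$, also on collections of complex Hermitian matrices.

\begin{lem}\label{lem:T}
With $\rho:=1-1/\sqrt{12\kappa}$, we have $\T^n(\bX^*)\preceq2\rho^n\bX^*$ for all $n\ge0$.
\end{lem}

\begin{proof}
Taking $y=\Lambda_i^*X_i^*v$ in~\eqref{eq:var} shows that, for symmetric $\bY\in\bbA$,
\begin{equation}\label{eq:tangent}
F_i(\bY)\preceq X_i^*\Gamma_iX_i^*+\T_i(\bY),\quad\text{with equality when }\bY=\bX^*.
\end{equation}
As in~\cite{AK}, consider $Z_i:=(b/4)\pi_i$. Since $Z_{-i}\succeq(b/2)\id$, we have $F_i(\bZ)\succeq(b/3)\pi_i=Z_i+(b/12)\pi_i$. The iterates of $F$ from $\bZ$ thus increase, and Theorem~\ref{thm:AK} gives $\bZ\preceq\bX^*$.

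Let $\bV:=2\bX^*-\bZ$, so that $\bX^*\preceq\bV\preceq2\bX^*$. Applying~\eqref{eq:tangent} to $\bX^*$ and to $\bZ$, we obtain
\begin{align*}
V_i-\T_i(\bV)&\succeq X_i^*\Gamma_iX_i^*+F_i(\bZ)-Z_i\\
&\succeq\frac{(X_i^*)^2}{\kappa b}+\frac b{12}\pi_i\succeq\frac{2X_i^*}{\sqrt{12\kappa}}\succeq\frac{V_i}{\sqrt{12\kappa}}.
\end{align*}
The third inequality is the arithmetic-geometric mean inequality, applied to each eigenvalue of $X_i^*$. Hence $\T^n(\bX^*)\preceq\T^n(\bV)\preceq\rho^n\bV\preceq2\rho^n\bX^*$.
\end{proof}

\begin{lem}\label{lem:zero}
Let the operators $H_i$ on $\X_i$ be all symmetric or all skew-symmetric. If $H_i=c_i\T_i(\bH)$ with $c_i\in[-1,1]$ for every $i$, then $\bH=0$.
\end{lem}

\begin{proof}
Multiplying by $\sqrt{-1}$ in the skew-symmetric case, we may assume that $\bH$ is Hermitian. Choose $t>0$ with $\pm\bH\preceq t\bX^*$. By induction, $\pm\bH\preceq t\T^n(\bX^*)$ for all $n$. The right-hand side tends to zero by Lemma~\ref{lem:T}.
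\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Let $\bX\in\bbA$. Statements (3), (2), (3) and (1) of Lemma~\ref{lem:div}, in this order, give
\begin{align*}
\E(F_i(\bX),X_i^*)&=X_i^*\,\E\big(\Gamma_i+\pi_iX_{-i}^{-1}\pi_i,\Gamma_i+\pi_i\Lambda_i^*\pi_i\big)X_i^*\\
&\preceq X_i^*\,\E(X_{-i}^{-1},\Lambda_i^*)X_i^*\\
&=X_i^*\Lambda_i^*\,\E(X_{-i},X^*_{-i})\Lambda_i^*X_i^*
\preceq\T_i\big((\E(X_j,X_j^*);\,j\in I)\big).
\end{align*}
Iterating and using Lemma~\ref{lem:T}, we get $\E(X_i^n,X_i^*)\preceq2\rho^n\err(\bX^0)X_i^*$, which is the first claim.

Since $\bZ\preceq\bX^*\preceq\bB$, each eigenvalue $\lambda$ of $(X_i^*)^{-1/2}B_i(X_i^*)^{-1/2}$ on $\X_i$ lies in $[1,4\kappa]$. Now $\err(\bB)$ is the largest of the numbers $(\lambda-1)^2/\lambda$, so $\err(\bB)\le4\kappa$. The second claim follows. \qed

\subsection{Non-symmetric fixed points}

For non-symmetric slopes, the traders' first-order conditions lead to the equation $\bX=F(\bX)^\top$.

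\begin{lem}\label{lem:fixed}
Let $|I_k|\ge2$ for all $k$, and let $\bX\in\bbA$ satisfy $\bX=F(\bX)^\top$. Then $|I_k|\ge3$ for all $k$, and $\bX=\bX^*$.
\end{lem}

\begin{proof}
Put $M_i:=\E(X_i,0)$, which is symmetric and positive definite on $\X_i$. Take symmetric parts in $X_i^{-1}=\Gamma_i+\pi_iX_{-i}^{-\top}\pi_i$. By Lemma~\ref{lem:div},
\[
M_i^{-1}=\Gamma_i+\pi_i\E(X_{-i},0)^{-1}\pi_i\succeq\Gamma_i+\pi_iM_{-i}^{-1}\pi_i,
\]
that is, $\mathbf M\preceq F(\mathbf M)$. Suppose that $I_k=\{i,j\}$. Use~\eqref{eq:var} with $v=e_k$ and $y=se_k$, where $s$ is slightly less than one. This gives
\[
M_i(k,k)\le(1-s)^2B_i(k,k)+s^2M_j(k,k)<M_j(k,k).
\]
Exchanging $i$ and $j$ yields a contradiction. Hence $|I_k|\ge3$ for all $k$.

The map $F$ commutes with transposition, so $F(F(\bX))=F(\bX^\top)=\bX$. Theorem~\ref{thm:rate} then forces $\err(\bX)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: existence}\label{app:exist}

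Under $(D_i^*;\,\iii)$, the only clearing outcome is~\eqref{eq:outcome}. Trader $i$ can obtain $q'\in\X_i$ exactly at the price $p+\Lambda_i^*(q'-q_i)$. The resulting gain is concave in $q'$, and its gradient at $q_i$ is $g_i-p_i-(\Gamma_i+\pi_i\Lambda_i^*\pi_i)q_i=0$. Thus $q_i$ is optimal. Its gain is nonnegative because $q'=0$ is available. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:a}

Write $X_j:=-\partial_{p_j}D_j(p_j,g_j)$, and let $\cM:=\{(p,g)\mid D(p,g)=0\}$. Since the clearing price is unique, every point of $\cM$ is an equilibrium outcome. On $\cM$ each $X_{-i}$ is invertible, which implies $|I_k|\ge2$ for all $k$.

By the inverse function theorem, at a point of $\cM$ trader $i$ can obtain $q_i+v$, for small $v\in\X_i$, at a price $p+X_{-i}^{-1}v+o(|v|)$. The first-order condition is
\begin{equation}\label{eq:foc}
g_i-p_i=(\Gamma_i+L_i^\top)q_i\quad\text{on }\cM,\qquad\text{where }L_i:=\pi_iX_{-i}^{-1}\pi_i.
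\end{equation}
We first identify the slopes at states without trade. We then prove linearity near these states, and finally extend it to all states.

\medskip\noindent\emph{Step 1: slopes at states without trade.}
Fix $\bar p\in\X$, and let $\bar g_j:=\bar p_j$ for all $j$. In the state $(\bar g,0)$, the traders' gains add up to $-\frac12\sum_j\inner{q_j}{\Gamma_jq_j}$. Each gain is nonnegative, so all $q_j$ vanish. By~\eqref{eq:foc}, the price is $\bar p$. As $\bar p$ is arbitrary,
\begin{equation}\label{eq:diag}
D_j(x,x)=0,\qquad x\in\X_j,\ j\in I.
\end{equation}

Let bars denote values at $(\bar p,\bar g)$. By~\eqref{eq:diag}, the differential of $D$ there is $(\dot p,\dot g)\mapsto\sum_j\bar X_j(\dot g_j-\dot p_j)$. It is onto, since $\bar X_{-i}$ is invertible, so $\cM$ is a manifold near $(\bar p,\bar g)$. For any $v\in\X_i$, a tangent vector to $\cM$ is given by
\[
\dot p=0,\qquad\dot g_i=v,\qquad\dot g_j=-\pi_j\bar X_{-i}^{-1}\bar X_iv\quad(j\ne i).
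\]
Differentiating~\eqref{eq:foc} along this vector gives $v=(\Gamma_i+\bar L_i^\top)\bar X_iv$.

In the same state, buying a small $v\in\X_i$ yields the gain $-\inner{v}{(\bar L_i+\Gamma_i/2)v}+o(|v|^2)$, which cannot be positive. Hence $\Gamma_i+\bar L_i^\top$ is accretive on $\X_i$, and so is its inverse $\bar X_i$. We have shown that $\bar\bX\in\bbA$ and $\bar\bX=F(\bar\bX)^\top$. Lemma~\ref{lem:fixed} gives $|I_k|\ge3$ for all $k$, and $\bar\bX=\bX^*$, whatever the value of $\bar p$.

\medskip\noindent\emph{Step 2: quantities as coordinates.}
In Steps 2--5, prices are near a fixed $\bar p$, valuations are near $\bar g$, and quantities are near zero. The neighbourhoods will be reduced finitely many times.

At $(\bar p_j,\bar g_j)$ we have $\partial_{g_j}D_j=X_j^*$. The equation $D_j(x,g_j)=r$ therefore has a locally unique solution $g_j=G_j(x,r)$, of class $C^2$ on a product of balls around $(\bar p_j,0)$. Let $\hat X_j(x,r)$ be the slope $X_j$ at $(x,G_j(x,r))$. It is of class $C^1$. Step 1 and implicit differentiation give
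\begin{equation}\label{eq:G}
G_j(x,0)=x,\qquad\hat X_j(x,0)=X_j^*,\qquad(\partial_rG_j)\hat X_j=\partial_xG_j.
\end{equation}

Call $\bq\in\prod_j\X_j$ \emph{balanced} if $\sum_jq_j=0$. For a small balanced $\bq$, the valuations $g_j=G_j(p_j,q_j)$ satisfy $(p,g)\in\cM$. Thus~\eqref{eq:foc} becomes
\begin{equation}\label{eq:foc2}
G_i(p_i,q_i)=p_i+\Gamma_iq_i+L_i(p,\bq)^\top q_i,
\end{equation}
where
\[
L_i(p,\bq):=\pi_i\Lambda_i(p,\bq)\pi_i,\qquad\Lambda_i(p,\bq):=\Big(\sum_{j\ne i}\hat X_j(p_j,q_j)\Big)^{-1}.
\]

\medskip\noindent\emph{Step 3: price impact depends only on own prices and quantities.}
Equation~\eqref{eq:foc2} says that the vector $L_i(p,\bq)^\top q_i$ depends only on $(p_i,q_i)$. We claim the same for the whole matrix: there is a $C^1$ function $\hat L_i$ such that
\begin{equation}\label{eq:own}
L_i(p,\bq)=\hat L_i(p_i,q_i)\quad\text{for all small balanced }\bq\text{ and all }p\text{ near }\bar p.
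\end{equation}

For $r$ in a small ball around $0\in\X_i$, and for valuations $g_{-i}=(g_j;\,j\ne i)$ near $\bar g_{-i}$, let $P(r,g_{-i})$ be the unique price near $\bar p$ at which $D_{-i}=-r$. It is of class $C^2$. Put $S:=\pi_iP$. Setting $p=P(r,g_{-i})$, $q_i=r$ and $q_j=D_j(p_j,g_j)$ for $j\neq i$ gives a balanced $\bq$, and $\partial_rS=L_i(p,\bq)$. Every pair $(p,\bq)$ near $(\bar p,0)$ with $\bq$ balanced arises in this way. By~\eqref{eq:foc2},
\begin{equation}\label{eq:HJ}
\nabla_r\inner{r}{S}=G_i(S,r)-\Gamma_ir.
\end{equation}

We show that the curve $S(\cdot,g_{-i})$ is determined by its value at $r=0$. Let $S^1,S^2$ be two such curves with $S^1(0)=S^2(0)$. Put $\delta:=S^1-S^2$ and $\tau(r):=\inner{r}{\delta(r)}$, so that $\tau(r)=O(|r|^2)$. By~\eqref{eq:HJ},
\[
\nabla\tau(r)=J(r)\delta(r),\qquad J(r):=\int_0^1\partial_xG_i\big(S^2(r)+t\delta(r),r\big)\,\mathrm dt.
\]
The function $J$ is of class $C^1$. Since $\partial_xG_i(x,0)=\id$, we can reduce the neighbourhoods so that $\|J(r)^{-1}-\id\|\le1/4$ on $\X_i$, uniformly in $r$ and in the two curves. Then $\tau(r)=\inner{J(r)^{-\top}r}{\nabla\tau(r)}$.

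Solve $\dot r=-J(r)^{-\top}r$ from any point $r(0)$ of the ball. Along the solution, $|r(s)|^2\le e^{-3s/2}|r(0)|^2$, so it exists for all $s\ge0$. Also, $\tau(r(s))=e^{-s}\tau(r(0))$. It follows that
\[
\tau(r(0))=e^s\tau(r(s))=O(e^{-s/2})\quad\text{as }s\to\infty.
\]
Hence $\tau\equiv0$, and $\delta=J^{-1}\nabla\tau\equiv0$.

For small $h\in\X_i$, let $g_j^h:=\pi_j(\bar p+h)$. By~\eqref{eq:diag}, $S(0,g^h_{-i})=\bar p_i+h$. The map $(h,r)\mapsto(S(r,g_{-i}^h),r)$ is therefore a local $C^2$ diffeomorphism, and we may define a $C^1$ function $\hat L_i$ by
\begin{equation}\label{eq:Lhat}
\hat L_i\big(S(r,g_{-i}^h),r\big)=\partial_rS(r,g_{-i}^h).
\end{equation}
Every $g_{-i}$ near $\bar g_{-i}$ has the same curve as $g^h_{-i}$ with $h=S(0,g_{-i})-\bar p_i$. This proves~\eqref{eq:own}. Note that $\hat L_i(x,0)=\pi_i\Lambda_i^*\pi_i$ for all $x$ near $\bar p_i$.

Now let $i\ne j$ belong to $I_k$, and let $\partial_k$ denote the derivative in the quantity of security $k$. Differentiate~\eqref{eq:own} in the direction that adds $e_k$ to $q_i$ and subtracts it from $q_j$. For all small balanced $\bq$, we obtain
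\begin{equation}\label{eq:transfer}
\partial_k\hat L_i(p_i,q_i)=\pi_i\Lambda_i(p,\bq)\,\partial_k\hat X_j(p_j,q_j)\,\Lambda_i(p,\bq)\pi_i.
\end{equation}

\medskip\noindent\emph{Step 4: slopes are stationary at zero quantity.}
Fix $p$ near $\bar p$. We claim that $\partial_r\hat X_i(p_i,0)=0$ for all $i$.

For $u\in\X_i$, let $\ell_i(u)$ be the derivative of $\hat L_i(p_i,\cdot)$ at zero in the direction $u$. Differentiate~\eqref{eq:Lhat} in $r$ at zero, with $h=p_i-\bar p_i$. Since $\partial_x\hat L_i(x,0)=0$, the vector $\ell_i(u)v$ is the second derivative of $S$ in the directions $u,v$. Therefore
\begin{equation}\label{eq:schwarz}
\ell_i(u)v=\ell_i(v)u,\qquad u,v\in\X_i.
\end{equation}
Define the operator $N_i(u)$ on $\X_i$ by $N_i(u)v:=\ell_i(v)^\top u$. It is symmetric, because $\inner{w}{N_i(u)v}=\inner{\ell_i(v)w}{u}$ is symmetric in $v,w$ by~\eqref{eq:schwarz}.

Every small $r\in\X_i$ is the $i$th component of a small balanced allocation. Hence~\eqref{eq:foc2} and~\eqref{eq:own} give
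\begin{equation}\label{eq:foc3}
G_i(x,r)=x+\Gamma_ir+\hat L_i(x,r)^\top r.
\end{equation}
At $x=p_i$, it follows that
\[
\partial_xG_i=\id+o(|r|),\qquad\partial_rG_i=(X_i^*)^{-1}+\ell_i(r)^\top+N_i(r)+o(|r|).
\]

Fix $k\in K$. Put $H_i:=\partial_k\hat X_i(p_i,0)$ for $i\in I_k$, and $H_i:=0$ otherwise. By the last identity in~\eqref{eq:G},
\begin{equation}\label{eq:H1}
H_i=-X_i^*\big(\ell_i(e_k)^\top+N_i(e_k)\big)X_i^*,\qquad i\in I_k.
\end{equation}
On the other hand, averaging~\eqref{eq:transfer} at $\bq=0$ over $j\in I_k\setminus\{i\}$ gives
\begin{equation}\label{eq:H2}
X_i^*\ell_i(e_k)X_i^*=\frac{\T_i(\bH)}{|I_k|-1},\qquad i\in I_k.
\end{equation}
Take skew-symmetric parts in these two equations. Since $N_i(e_k)$ is symmetric,
\[
H_i^\sk=X_i^*\ell_i(e_k)^\sk X_i^*=\frac{\T_i(\bH^\sk)}{|I_k|-1},\qquad i\in I_k.
\]
Lemma~\ref{lem:zero}, with $c_i=0$ for $i\notin I_k$, gives $\bH^\sk=0$. Thus $\ell_i(e_k)$ is symmetric.

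As $k$ was arbitrary, every $\ell_i(u)$ is symmetric. By~\eqref{eq:schwarz}, $N_i(u)v=\ell_i(v)u=\ell_i(u)v$. Equations~\eqref{eq:H1} and~\eqref{eq:H2} now reduce to
\[
H_i=-\frac{2}{|I_k|-1}\,\T_i(\bH),\qquad i\in I_k.
\]
The coefficient lies in $[-1,0)$ because $|I_k|\ge3$. A second application of Lemma~\ref{lem:zero} gives $\bH=0$, and proves the claim.

\medskip\noindent\emph{Step 5: local linearity.}
Fix $i$, a security $k\in K_i$, a trader $j\in I_k\setminus\{i\}$ and a small $q_i\in\X_i$. Every security has a trader outside $\{i,j\}$. We can therefore complete $q_i$ to a small balanced allocation with $q_j=0$. By~\eqref{eq:transfer} and Step 4, $\partial_k\hat L_i(p_i,q_i)=0$.

Thus $\hat L_i\equiv\pi_i\Lambda_i^*\pi_i$ near $(\bar p_i,0)$, and~\eqref{eq:foc3} reads $G_i(x,r)=x+(X_i^*)^{-1}r$. Writing $|\cdot|_\infty$ for the maximum norm, we obtain an open neighbourhood $\cP$ of $\bar p$ and a number $R>0$ such that, for all $j\in I$,
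\begin{equation}\label{eq:local}
D_j(p_j,g_j)=D_j^*(p_j,g_j)\quad\text{whenever }p\in\cP\text{ and }|D_j^*(p_j,g_j)|_\infty<R.
\end{equation}

\medskip\noindent\emph{Step 6: doubling the range.}
We show that~\eqref{eq:local} implies the same statement with $2R$ in place of $R$, and with the same $\cP$.

Let $p\in\cP$, and let $g_i$ be any valuation for which $q_i:=D_i(p_i,g_i)$ satisfies $|q_i|_\infty<2R$. For each $k\in K_i$, split the $k$th coordinate of $-q_i$ equally between two traders of $I_k\setminus\{i\}$. This gives a balanced $\bq$ with $|q_j|_\infty<R$ for $j\ne i$. Put $g_j:=p_j+(X_j^*)^{-1}q_j$ for $j\ne i$. By~\eqref{eq:local}, we have $(p,g)\in\cM$, and $X_j=X_j^*$ at this point for $j\ne i$. Then~\eqref{eq:foc} gives $q_i=D_i^*(p_i,g_i)$.

Now consider the convex set of valuations $g_i$ with $|D_i^*(p_i,g_i)|_\infty<2R$. The subset on which $D_i(p_i,\cdot)=D_i^*(p_i,\cdot)$ is relatively closed, and contains $g_i=p_i$. It is open, by continuity of $D_i$ and the preceding paragraph. It is therefore the whole set.

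Repeating the doubling, we get $D_i(p_i,\cdot)=D_i^*(p_i,\cdot)$ for all $p\in\cP$. Since $\bar p$ was arbitrary, $D_i=D_i^*$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{app:b}

We use two classical results. By invariance of domain, a continuous injection from an open subset of $\Real^d$ into $\Real^d$ is a homeomorphism onto an open set. By Mignot's theorem~\cite{Mig} (see also~\cite{AA}), a map $f$ from an open subset of $\Real^d$ into $\Real^d$ that satisfies $\inner{f(x)-f(x')}{x-x'}\ge0$ for all $x,x'$ is differentiable almost everywhere. Changing the sign, the same holds for downward-sloping maps.

Fix $(g^0,z^0)\in\Omega$, with clearing price $p^0$. By continuity, there are open balls $\cP$ around $p^0$ and $\cG_j$ around $g_j^0$ such that
\[
(g,D(p,g))\in\Omega\quad\text{for all }p\in\cP\text{ and }g\in\cG:=\prod_{j\in I}\cG_j.
\]
Each $p\in\cP$ is then the equilibrium price in the state $(g,D(p,g))$. In particular, $D(\cdot,g)$ is injective on $\cP$, and hence a homeomorphism onto an open set. We shall prove that $D_i(p_i,g_i)=D_i^*(p_i,g_i)$ on $\cP\times\cG_i$.

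\medskip\noindent\emph{Step 1: $D_{-i}(\cdot,g)$ is injective on $\cP$, for each $g\in\cG$.}
Suppose that it takes the same value $y$ at two points $p+d$ and $p-d$ of $\cP$. The map is continuous and downward-sloping on $\X$. It therefore equals $y$ at a point $p'$ if and only if $\inner{D_{-i}(x,g)-y}{x-p'}\le0$ for all $x\in\X$; for the ``if'' part, let $x$ tend to $p'$ along each direction. This condition is convex in $p'$, so $D_{-i}(p,g)=y$ as well.

Let $z:=D(p,g)$ and $q:=D_i(p_i,g_i)$. When the supply is $z$, trader $i$ can buy $q$ at either of the prices $p\pm d$. Optimality gives $\inner dq=0$.

For small $v\in\X_i$, let $p(v)\in\cP$ and $q(v)$ be the price and the allocation of trader $i$ when the supply is $z+v$. Both are continuous in $v$. With supply $z+v$ the trader could choose $(p+d,q+v)$, and with supply $z$ the trader could choose $(p(v),q(v)-v)$. Adding the two optimality inequalities gives
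\[
u_i(p+d,q+v)-u_i(p,q)\le u_i(p(v),q(v))-u_i(p(v),q(v)-v).
\]
With $m:=g_i-p_i-\Gamma_iq$, the left-hand side is $\inner{m-d}{v}+o(|v|)$, and the right-hand side is $\inner mv+o(|v|)$. Hence $\pi_id=0$. But then $D(p+d,g)=D(p-d,g)$, so $d=0$.

Consequently $D_{-i}(\cdot,g)$ is a homeomorphism of $\cP$ onto an open subset of $\X$. Since this holds for every $i$, we have $|I_k|\ge2$ for all $k$. The inverse $\Phi$ of this homeomorphism is downward-sloping, and it does not depend on $g_i$.

\medskip\noindent\emph{Step 2: demand is linear in the valuation.}
Suppose that $\Phi$ is differentiable at $y=D_{-i}(p,g)$, with derivative $-\Lambda$. Then $\Lambda^\sy\succeq0$. For every valuation in $\cG_i$, trader $i$ can add a small $v\in\X_i$ to the allocation by moving the price to $\Phi(y-v)$. The first-order condition in the corresponding state is
\begin{equation}\label{eq:focb}
g_i'-p_i=(\Gamma_i+\pi_i\Lambda^\top\pi_i)D_i(p_i,g_i')\qquad\text{for all }g_i'\in\cG_i.
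\end{equation}
By Mignot's theorem, and because $\Phi$ is a homeomorphism, this applies to a dense set of $p\in\cP$.

Fix a small $\eta>0$. For $p\in\cP$, define an operator $A_i(p)$ on $\X_i$ by
\[
A_i(p)e_k:=\eta^{-1}\big(D_i(p_i,g_i^0+\eta e_k)-D_i(p_i,g_i^0)\big),\qquad k\in K_i.
\]
The function $A_i$ is continuous and, by Mignot's theorem, differentiable almost everywhere. On the dense set just found,~\eqref{eq:focb} shows that $A_i(p)$ is accretive and that
\begin{equation}\label{eq:A}
D_i(p_i,g_i)=A_i(p)(g_i-p_i),\qquad g_i\in\cG_i.
\end{equation}
By continuity,~\eqref{eq:A} holds for all $p\in\cP$, and $A_i(p)$ is accretive on an open dense subset of $\cP$. It follows that the set $\cP'$ of prices at which all the $A_j$ are accretive and differentiable is dense in $\cP$.

\medskip\noindent\emph{Step 3: identification of the coefficients.}
Fix $p\in\cP'$. By~\eqref{eq:A}, for $g_j\in\cG_j$ the demand of trader $j$ is differentiable at $p$, with negative derivative
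\[
X_j(g_j)w=A_j(p)w-\big(\partial_wA_j(p)\big)(g_j-p_j),\qquad w\in\X.
\]
The right-hand side defines an affine function of $g_j$ on all of $\X_j$, and its value at $g_j=p_j$ is $A_j(p)$. Put $X_{-i}(g):=\sum_{j\ne i}X_j(g_j)$. Since $A_{-i}(p)$ is accretive on $\X$, the polynomial $\det X_{-i}(g)$ does not vanish at $g=(p_j;\,j\in I)$. It is therefore nonzero on an open dense subset of $\cG$.

For $g$ in this subset, the homeomorphism $D_{-i}(\cdot,g)$ has an invertible derivative at $p$. Its inverse is then differentiable at $D_{-i}(p,g)$, with $\Lambda=X_{-i}(g)^{-1}$. From~\eqref{eq:focb} and~\eqref{eq:A},
\[
A_i(p)^{-1}=\Gamma_i+\pi_iX_{-i}(g)^{-\top}\pi_i.
\]
This is an identity between rational functions of $g$ on a nonempty open set. It thus holds for every $g\in\Theta$ at which $X_{-i}(g)$ is invertible, whether or not $g$ belongs to $\cG$. Taking $g=(p_j;\,j\in I)$, for each $i$, gives $\mathbf A(p)=F(\mathbf A(p))^\top$.

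By Lemma~\ref{lem:fixed}, $|I_k|\ge3$ for all $k$, and $\mathbf A(p)=\bX^*$. Since $\cP'$ is dense and $\mathbf A$ is continuous, $\mathbf A\equiv\bX^*$ on $\cP$. In view of~\eqref{eq:A}, the proof is complete. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

By symmetry, $\bX^n=(x_n,x_n,y_n)$ and $\bX^*=(x,x,y)$. Monotonicity of $F$ gives $x_n\ge x$ and $y_n\ge y$. The fixed point equation $1/x=1/\kappa+1/(x+y)$ and the bound $y\le1$ give $x/\kappa=y/(x+y)\le1/x$. Hence
\[
\theta:=\frac x{x+y}=1-\frac x\kappa\ge1-\kappa^{-1/2}.
\]
Moreover,
\[
\frac1x-\frac1{x_{n+1}}\ge\frac1{x+y}-\frac1{x_n+y}=\frac x{x+y}\cdot\frac{x_n}{x_n+y}\Big(\frac1x-\frac1{x_n}\Big)\ge\theta^2\Big(\frac1x-\frac1{x_n}\Big).
\]
Since $1-x/x_0=\theta$, induction gives $1-x/x_n\ge\theta^{2n+1}$. Finally,
\[
\err(\bX^n)\ge\frac{(x_n-x)^2}{x\,x_n}\ge\Big(1-\frac x{x_n}\Big)^2\ge\theta^{4n+2},
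\]
which proves the proposition. \qed

\end{document}
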